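# Ergodic Data and Stochastic Approximation in Hilbert Space: A Sharp Threshold for State-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which stationary ergodic data sequences a stochastic approximation algorithm on a separable Hilbert space tolerates when the noise is a Lipschitz function of the current estimate. The answer is one number $\kappa\in[0,1]$, computed from the singular part of the conditional law of an observation given the remote past.

Let the mean field attract with strength $\mu$ and the noise have Lipschitz constant $L$. Assume integrable linear growth, and steps $a_n$ that decrease to zero and are not summable. If $\kappa L<\mu$, the iterates converge almost surely when $a_n=O(1/n)$. If they are projected onto a bounded convex set, they also converge in mean for all such steps, and their average converges almost surely when $na_n\to\infty$. If $\kappa L>\mu$, there is an infinite-dimensional problem on which neither the iterates nor their average converge to the solution in probability. This happens from a deterministic initial point with suitably chosen steps, and from an initial point depending on earlier data with any prescribed small steps.

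No mixing is needed: $\kappa=0$ for every ergodic sequence with conditional densities. For Markov data and $a_n=O(1/n)$, all stable linear algorithms with integrable coefficients converge if and only if the chain is Harris. A spectral gap is not enough.

**Keywords:** stochastic approximation, state-dependent noise, ergodic data, averaging, necessary and sufficient noise conditions, Harris recurrence.

## 1. Introduction

A basic problem about stochastic approximation is to describe exactly the noise under which it converges. Wang, Chong, and Kulkarni [WCK1, WCK2] solve this problem on a Hilbert space when the noise sequence is given in advance: its weighted average must tend to zero. In most applications, however, the noise has the form $e(x_n,\xi_n)$, where $x_n$ is the current estimate and $\xi_n$ is an observation. Their criterion then involves the unknown trajectory. For linear algorithms, [WCK2, Theorem 4] handles this dependence by assuming, as in [WZ], that the averaged coefficients converge in operator norm. In infinite dimensions that assumption can fail even for independent data.

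Two kinds of sufficient conditions on the data are known. The first is a law of large numbers that is uniform in the state, which ergodicity supplies on compact sets; see [KC, KY, WZ, GW, LP] for results based on averaging properties of the data. The second is weak dependence, such as mixing in total variation or geometric ergodicity [DAJJ, AD, LM, FJL]. Long memory is treated in [CYOB] through covariance bounds on the noise sequence itself. We know of no condition on the data that has been shown to be both necessary and sufficient.

This paper gives such a condition. We attach to each stationary ergodic sequence a number $\kappa$, its *gain*. For problems with attraction $\mu$ and noise Lipschitz constant $L$, convergence holds when $\kappa L<\mu$ (Theorem 2). It is almost sure for steps of order $1/n$. For slower steps we assume a bounded constraint set, and almost sure convergence is recovered by the averaging of [PJ]. When $\kappa L>\mu$, convergence fails on some infinite-dimensional problem, with or without averaging (Theorem 3). The counterexample uses either a suitable step sequence or an initial point computed from earlier data. We do not decide the case $\kappa L=\mu$.

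The gain measures absolute continuity and not decay of correlations. It is $0$ for fractional Gaussian noise with any amount of long memory. It is $1$ for certain Markov chains with a spectral gap.

Several ideas come from earlier work. Freezing the state over a window of observations is classical [KC, KY]. Nobel and Dembo [ND] show that uniform laws of large numbers pass from independent to absolutely regular sequences, and Nobel [N] shows that they need not pass to ergodic ones. The closest result in spirit is that of van Handel [vH], where absolute regularity replaces a complexity assumption on the loss in sequential decision problems. Conditional densities serve as a substitute for independence in smoothed online learning [HRS].

Section 2 defines the gain and computes it in examples. Section 3 proves an ergodic theorem for slowly varying, adaptively chosen functions. Section 4 applies it to stochastic approximation: Section 4.1 proves convergence, Section 4.2 proves the converse, and Section 4.3 treats linear algorithms and Markov data. Section 5 concludes.

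## 2. The Gain of a Data Sequence

Throughout, $\{\xi_n\}_{n\in\mathbb Z}$ is stationary and ergodic, with values in a standard Borel space $S$. We write $\pi$ for the law of $\xi_0$ and $\pi(\varphi)$ for $\int\varphi\,d\pi$. The past at time $n$ is $X_n=(\dots,\xi_{n-1},\xi_n)$. It has law $\nu$ and generates the $\sigma$-field $\mathcal F_n$.

For $\ell\ge1$, let $Q_\ell$ be the law of $(X_0,\xi_\ell)$. By the Lebesgue decomposition there is a $(\nu\otimes\pi)$-null set $N_\ell$ outside which $Q_\ell$ has a density $p_\ell$ with respect to $\nu\otimes\pi$. Thus, for bounded measurable $\Phi$,

$$E\big[\Phi(X_{k-\ell},\xi_k)\,1\{(X_{k-\ell},\xi_k)\notin N_\ell\}\,\big|\,\mathcal F_{k-\ell}\big]=\int\Phi(X_{k-\ell},s)\,p_\ell(X_{k-\ell},s)\,\pi(ds).\tag{1}$$

Put $B_\ell=\{(X_{-\ell},\xi_0)\in N_\ell\}$. Up to null events, this is the largest event of the form $\{(X_{-\ell},\xi_0)\in N\}$ with $(\nu\otimes\pi)(N)=0$. Since $X_{-\ell-1}$ is a function of $X_{-\ell}$ and has the same law, $B_{\ell+1}$ is of this form. Hence

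$$B_{\ell+1}\subset B_\ell\quad\text{almost surely.}\tag{2}$$

On the event $B=\bigcap_\ell B_\ell$, the arbitrarily remote past confines $\xi_0$ to a $\pi$-null set.

**Definition 1.** Let $g\colon S\to[0,1]$ satisfy $g(\xi_0)=P(B\mid\xi_0)$. The *gain* of $\{\xi_n\}$ is

$$\kappa=\pi(g)+\min_{t\in\mathbb R}\pi(|g-t|).$$

Taking $t=0$ and $t=1$ shows that $P(B)\le\kappa\le\min\{2P(B),1\}$. So $\kappa=0$ exactly when the expected singular mass of $P(\xi_\ell\in\cdot\mid\mathcal F_0)$, relative to $\pi$, tends to zero.

We define $g_\ell$ and $\kappa_\ell$ from $B_\ell$ in the same way. Then $|\kappa_\ell-\kappa|\le2P(B_\ell\setminus B)\to0$. Also, (1) gives

$$E\,p_\ell(X_0,s)=1-g_\ell(s)\quad\text{for $\pi$-almost every } s.\tag{3}$$

**Example 1.** Suppose that $P(\xi_1\in\cdot\mid\mathcal F_0)$ almost surely has a density with respect to a fixed $\sigma$-finite measure. The mean of this density is the density of $\pi$, so the conditional law is almost surely absolutely continuous with respect to $\pi$. Hence $\kappa=0$. This covers:

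- ergodic data on a countable set;
- real Gaussian ergodic sequences with positive prediction variance;
- any ergodic sequence in $\mathbb R^d$ observed with additive, independent, identically distributed errors that have a density.

Absolutely regular sequences also have $\kappa=0$, because $P(B_\ell)$ is at most the total variation distance between $Q_\ell$ and $\nu\otimes\pi$.

**Example 2.** Let $\xi_n=(\xi_{n-1}+\zeta_n)/2$, where the $\zeta_n$ are independent fair bits [An]. Then $\pi$ is uniform on $[0,1]$ and all the conditional laws are atomic, so $\kappa=1$.

Next, let $\xi_n\in\{-1,1\}^{\mathbb N}$ have independent stationary coordinates, each changing sign with probability $1/4$ at each step. This chain has spectral gap $1/2$ in $L^2(\pi)$. Given $\xi_0$, the point $\xi_\ell$ agrees with $\xi_0$ on a set of coordinates of density $(1+2^{-\ell})/2$. Such points form a $\pi$-null set, so again $\kappa=1$.

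**Example 3.** Let $U$ be uniform on $[0,1)$, $\alpha$ irrational, and $0<p\le1$. Independently for each $n$, let $\xi_n=U+n\alpha \pmod 1$ with probability $p$, and let $\xi_n$ be a fresh uniform variable otherwise. The remote past determines $U$ as the only value repeated by $\xi_k-k\alpha \pmod 1$. Hence $g\equiv p$ and $\kappa=p$. Every value in $[0,1]$ is therefore a gain.

Intermediate values do not occur for Markov chains. Following [Fo], we call a stationary ergodic chain *Harris* if, for some $\ell$, the law of $(\xi_0,\xi_\ell)$ is not singular with respect to $\pi\otimes\pi$. This is the measure-theoretic form of positive Harris recurrence.

**Proposition 1.** *A stationary ergodic Markov chain has $\kappa=0$ if it is Harris, and $\kappa=1$ otherwise.*

*Proof.* By the Markov property, $N_\ell$ may be taken to be the singular set of the law of $(\xi_0,\xi_\ell)$ relative to $\pi\otimes\pi$. If the chain is not Harris, then $P(B_\ell)=1$ for all $\ell$, and $\kappa=1$.

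Suppose that it is Harris. For $i<j$, put $R_{i,j}=\{(\xi_i,\xi_j)\notin N_{j-i}\}$. By (2), $R_{i,j}\subset R_{i-1,j}$ almost surely. Applying (2) to the time-reversed chain gives $R_{i,j}\subset R_{i,j+1}$ almost surely. Some $R_{0,\ell}$ has positive probability. By ergodicity, $R_{i,i+\ell}$ almost surely occurs for some $i\le-\ell$, and then $R_{i,0}$ occurs. Hence $P(B)=0$. □

## 3. Weighted Averages of Adaptive Noise

From now on the step sizes are positive and satisfy

$$a_{n+1}\le a_n,\qquad a_n\to0,\qquad t_n:=\sum_{k=1}^na_k\to\infty.$$

### 3.1. A One-Sided Decomposition Condition

We use a one-sided, approximate relative of the decomposition condition of [WCK2].

**Definition 2.** A nonnegative random sequence $\{q_n\}$ is *$\epsilon$-small* if

$$\limsup_{n\to\infty} Eq_n\le\epsilon\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1n\sum_{k=1}^nq_k\le\epsilon\quad\text{almost surely.}$$

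A real random sequence $\{r_n\}$ is *negligible* if, for every $\epsilon>0$,

$$r_n\le q_n+z_n-z_{n+1}\quad\text{for all } n,$$

where $\{q_n\}$ is $\epsilon$-small and $|z_n|\le Z$ for some constant $Z$.

Sums and positive multiples of negligible sequences are negligible. So is a sequence that, for every $\epsilon>0$, is bounded above by a negligible sequence plus an $\epsilon$-small one. By Birkhoff's theorem, the time shifts of a nonnegative function of the data with mean $\epsilon$ form an $\epsilon$-small sequence.

In the notation of Definition 2, we almost surely have $\sum_{k\le n}q_k\le2\epsilon n$ for large $n$. Summation by parts then gives, for all large $i$ and all $n\ge i$,

$$\sum_{k=i}^na_kr_k\le2\epsilon\Big(ia_i+\sum_{k=i}^na_k\Big)+2Za_i.\tag{4}$$

In particular, a negligible sequence satisfies

$$\limsup_{n\to\infty}\frac1{t_n}\sum_{k=1}^na_kr_k\le0\quad\text{almost surely.}\tag{5}$$

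**Lemma 1.** *Let $V_n,h_n\ge0$ satisfy $V_{n+1}\le V_n-a_nh_n+a_nr_n$, where $\{r_n\}$ is negligible. Suppose that for each $\delta>0$ there is a constant $h(\delta)>0$ such that $V_n\ge\delta$ implies $h_n\ge h(\delta)$.*

1. *If $\sup_n na_n<\infty$, then $V_n\to0$ almost surely.*
2. *If $V_n\le M$ for a constant $M$, then $EV_n\to0$. If also $na_n\to\infty$, then $n^{-1}\sum_{k\le n}V_k\to0$ almost surely.*

*Proof.* 1. Fix $\delta>0$ and $0<\epsilon'<\min\{\delta,h(\delta)/2\}$. By (4), almost surely

$$\sum_{k=i}^na_kr_k\le\epsilon'\Big(1+\sum_{k=i}^na_k\Big)$$

for all large $i$ and all $n\ge i$. Since $t_n\to\infty$ and $V_n\ge0$, it follows that $V_i<\delta$ infinitely often. If $i$ is large, $V_i<\delta$, and $V_k\ge\delta$ for $i<k\le n$, then summing the recursion gives $V_{n+1}\le\delta+\epsilon'(1+a_i)\le3\delta$. Thus $\limsup V_n\le3\delta$.

2. Fix $\delta>0$ and put $c=h(\delta)/M$, so that $h_n\ge c(V_n-\delta)$. For any $\epsilon>0$,

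$$V_{n+1}-\delta\le(1-ca_n)(V_n-\delta)+a_n(q_n+z_n-z_{n+1}).\tag{6}$$

The numbers $v_n=EV_n-\delta+a_nEz_n$ therefore satisfy

$$v_{n+1}\le(1-ca_n)v_n+a_n(Eq_n+cZa_n)+Z(a_n-a_{n+1}).$$

For large $n$ this is a weighted averaging recursion with averaging sequence $\{ca_n\}$, and its last term is summable. Hence $\limsup v_n\le\epsilon/c$. Letting $\epsilon\to0$ and then $\delta\to0$ gives $EV_n\to0$.

For the last claim, divide (6) by $a_n$ and sum. Since $\sum_{k\le n}(V_k-V_{k+1})/a_k\le M/a_n$, we obtain

$$c\sum_{k=1}^n(V_k-\delta)\le\frac M{a_n}+\sum_{k=1}^nq_k+2Z.$$

Divide by $n$, and let $n\to\infty$, $\epsilon\to0$, and $\delta\to0$ in that order. □

### 3.2. Slowly Varying Functions of the Data

The ergodic theorem says that a fixed function with mean zero averages to zero along the data. The next theorem bounds the average when the function is adjusted slowly in response to past observations.

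**Theorem 1.** *Let $\varphi_n\colon S\to\mathbb R$ be random functions and $c_n$ random variables, both determined measurably by $X_{n-1}$. Suppose that, for all $n\ge1$ and $s\in S$,*

$$\pi(\varphi_n)=0,\qquad|\varphi_n(s)|\le c_n\le M,\qquad|\varphi_{n+1}(s)-\varphi_n(s)|+|c_{n+1}-c_n|\le\delta_n,$$

*where $M$ is a constant and $\{\delta_n\}$ is $0$-small. Then $r_n=\varphi_n(\xi_n)-\kappa c_n$ is negligible.*

*Proof.* Fix integers $\ell,m\ge1$. Write $\operatorname{avg}$ for the arithmetic mean over $k=n,\dots,n+m-1$. We have

$$r_n=\operatorname{avg}r_k+z_n-z_{n+1},\qquad z_n=\sum_{j=0}^{m-1}\Big(1-\frac{j+1}m\Big)r_{n+j},$$

and $|z_n|\le2Mm$. It suffices to show that the positive part of $\operatorname{avg}r_k$ is $\epsilon$-small for suitable $\ell$ and $m$.

For $n\ge\ell$, freeze $\varphi=\varphi_{n-\ell+1}$ and $c=c_{n-\ell+1}$. Both are determined by $X_{n-\ell}$. For $k\ge n$, let $\chi_k$ be the indicator of $\{(X_{k-\ell},\xi_k)\in N_\ell\}$, and set

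$$d_k=\varphi(\xi_k)(1-\chi_k)-\int\varphi(s)\,p_\ell(X_{k-\ell},s)\,\pi(ds).$$

Define $D_n=\operatorname{avg}d_k$ and

$$U_n=\big|\operatorname{avg}\chi_k-\pi(g_\ell)\big|+\int\big|\operatorname{avg}p_\ell(X_{k-\ell},s)-1+g_\ell(s)\big|\,\pi(ds).$$

Since $\varphi(\xi_k)\chi_k\le c\chi_k$,

$$\operatorname{avg}\varphi(\xi_k)\le c\,\pi(g_\ell)+\pi\big(\varphi(1-g_\ell)\big)+MU_n+D_n.$$

Because $\pi(\varphi)=0$, for every real $t$ we have $\pi(\varphi(1-g_\ell))=\pi(\varphi(t-g_\ell))\le c\,\pi(|g_\ell-t|)$. So the first two terms sum to at most $c\kappa_\ell$. Including the error caused by freezing, we get

$$\operatorname{avg}r_k\le M|\kappa_\ell-\kappa|+MU_n+|D_n|+\sum_{j=n-\ell+1}^{n+m-1}\delta_j.\tag{7}$$

The last term is $0$-small.

The sequence $\{U_n\}$ consists of time shifts of one function of the data, so it is $EU_0$-small. By (3), the $L^1$ ergodic theorem for each $s$, and dominated convergence, $EU_0\to0$ as $m\to\infty$.

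The variable $d_k$ is $\mathcal F_k$-measurable and bounded by $2M$. By (1), $E[d_k\mid\mathcal F_{k-\ell}]=0$. Terms at distance at least $\ell$ are thus orthogonal given $\mathcal F_{n-\ell}$, and

$$E\big[\,|D_n|\,\big|\,\mathcal F_{n-\ell}\big]\le M\sqrt{8\ell/m}.$$

As $n$ runs through a residue class modulo $m+\ell$, the variables $|D_n|-E[\,|D_n|\mid\mathcal F_{n-\ell}]$ are bounded martingale differences. Their arithmetic means tend to zero almost surely. Hence $\{|D_n|\}$ is $M\sqrt{8\ell/m}$-small.

Choosing first $\ell$ and then $m$ large in (7) completes the proof. □

The next lemma shows that the constant $\kappa$ can be approached over any finite horizon, using finitely much information about the past. For a finite measurable partition $\mathcal P$ of $S$, we write $[s]$ for the cell containing $s$.

**Lemma 2.** *Given $\epsilon>0$ and $n\ge1$, there are a finite partition $\mathcal P$, an integer $m$, and measurable functions $\psi_c\colon S\to[-1,1]$, $c\in\mathcal P^m$, such that $\pi(\psi_c)=0$ and*

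$$E\,\psi_{([\xi_{-m+1}],\dots,[\xi_0])}(\xi_k)\ge\kappa-\epsilon\qquad\text{for }1\le k\le n.$$

*For a Markov chain one can take $m=1$.*

*Proof.* Let $t$ be a median of $g$ under $\pi$. Let $\psi^*$ equal $1$ on $\{g<t\}$ and $-1$ on $\{g>t\}$. On $\{g=t\}$, give it a constant value in $[-1,1]$ that makes $\pi(\psi^*)=0$. Then

$$\pi\big((1-g)\psi^*\big)=\pi(|g-t|)=\kappa-\pi(g).$$

Define $\Psi(X,s)=1$ on $\bigcup_kN_k$, and $\Psi(X,s)=\psi^*(s)$ elsewhere. By stationarity, and because $\psi^*\le1$ and $B\subset B_k$,

$$E\,\Psi(X_0,\xi_k)\ge E\big[1_B+\psi^*(\xi_0)1_{B^c}\big]=\kappa\qquad(k\ge1).$$

The $\sigma$-field of $S$ is generated by an increasing sequence of finite partitions. By martingale convergence, there is a function $\Psi'$ with values in $[-1,1]$ that is within $\epsilon/3$ of $\Psi$ in $L^1(\nu\otimes\pi+Q_1+\dots+Q_n)$, and that depends on $X$ only through the $\mathcal P$-cells of its last $m$ entries, for some $\mathcal P$ and $m$.

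Put $z(X)=\pi(\Psi'(X,\cdot))$. Since $\Psi=\psi^*$ almost everywhere for $\nu\otimes\pi$, we have $E|z(X_0)|\le\epsilon/3$. The function $(\Psi'-z)/(1+|z|)$ takes values in $[-1,1]$, has $\pi$-mean zero for each $X$, and differs from $\Psi'$ by at most $2|z|$. It gives the required family.

For a Markov chain, $\Psi$ depends on $X$ only through its last entry, and the same argument applies on $S\times S$. □

We call the functions $\psi_c$ *predictors*.

## 4. Stochastic Approximation with Ergodic Data

Let $\mathbb H$ be a real separable Hilbert space, $C\subset\mathbb H$ a closed convex set, and $\Pi$ the projection onto $C$. The choice $C=\mathbb H$ is allowed. We study

$$x_{n+1}=\Pi\big(x_n-a_nf(x_n)+a_ne(x_n,\xi_n)\big),\qquad\bar x_n=\frac1n\sum_{k=1}^nx_k,\tag{8}$$

where $x_1\in C$ is $\mathcal F_0$-measurable. Let $x^*\in C$ be the desired point, and put $\rho(x)=(1+\|x-x^*\|^2)^{1/2}$. We use the following assumptions, for $x,x'\in C$ and $s\in S$.

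(H1) The maps $f$ and $e$ are measurable, $\int e(x,s)\,\pi(ds)=0$, and there is $\Lambda\in L^1(\pi)$ with

$$\|f(x)\|+\|e(x,s)\|\le\Lambda(s)\rho(x),\qquad\|e(x,s)-e(x',s)\|\le\Lambda(s)\|x-x'\|.$$

(H2) For each $\delta>0$, the infimum of $\langle f(x),x-x^*\rangle/\rho(x)^2$ over $\|x-x^*\|\ge\delta$ is positive.

(H3) For constants $\mu,L>0$,

$$\langle f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad\|e(x,s)-e(x',s)\|\le L\|x-x'\|.$$

On a bounded set, (H2) is the Lyapunov condition (A) of [WCK2]. Assumption (H3) implies (H2).

### 4.1. Convergence Below the Threshold

**Theorem 2.** *Assume (H1). Suppose that either $\kappa=0$ and (H2) holds, or (H3) holds with $\kappa L<\mu$.*

1. *If $\sup_nna_n<\infty$, then $x_n\to x^*$ almost surely.*
2. *If $C$ is bounded, then $E\|x_n-x^*\|\to0$. If also $na_n\to\infty$, then almost surely $n^{-1}\sum_{k\le n}\|x_k-x^*\|\to0$, and so $\bar x_n\to x^*$.*

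*Proof.* Write $y_n=x_n-x^*$, $\rho_n=\rho(x_n)$, and $V_n=\log\rho_n$. Put $\epsilon_n=\min\{1,a_n\Lambda(\xi_n)\}$. For each $\epsilon>0$ we eventually have $\epsilon_n\le\min\{1,\epsilon\Lambda(\xi_n)\}$. By Birkhoff's theorem and dominated convergence, $\{\epsilon_n\}$ and $\{\Lambda(\xi_n)\epsilon_n\}$ are $0$-small.

For $d\in\mathbb H$, the difference $\log\rho(x_n+d)-V_n$ is at most $\langle y_n,d\rangle/\rho_n^2+\|d\|^2/(2\rho_n^2)$. It is also at most $\|d\|/\rho_n$. Projection does not increase $\rho$, so

$$V_{n+1}\le V_n-a_n\frac{\langle y_n,f(x_n)\rangle}{\rho_n^2}+a_n\frac{\langle y_n,e(x_n,\xi_n)\rangle}{\rho_n^2}+2a_n\Lambda(\xi_n)\epsilon_n.\tag{9}$$

We also have $\|x_{n+1}-x_n\|\le a_n\Lambda(\xi_n)\rho_n$, and $\rho$ is $1$-Lipschitz. Hence, for any $J$-Lipschitz map $T$ with $\|T\|\le J\rho$,

$$\Big\|\frac{T(x_{n+1})}{\rho_{n+1}}-\frac{T(x_n)}{\rho_n}\Big\|\le2J\epsilon_n.\tag{10}$$

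Each quantity to which we apply Theorem 1 is a constant or a product of two such bounded ratios. So (10) verifies the hypothesis on $\delta_n$.

*Case $\kappa=0$.* For $J>0$, let $e^J(x,s)$ be $e(x,s)1\{\Lambda(s)\le J\}$ minus its $\pi$-mean. It is $2J$-Lipschitz in $x$ and has norm at most $2J\rho(x)$. Theorem 1, with $c_n=2J$, shows that $\langle y_n,e^J(x_n,\xi_n)\rangle/\rho_n^2$ is negligible. The contribution of $e-e^J$ is at most

$$\Lambda(\xi_n)1\{\Lambda(\xi_n)>J\}+\pi(\Lambda1\{\Lambda>J\}),$$

which is $\epsilon$-small for large $J$. Thus $\langle y_n,e(x_n,\xi_n)\rangle/\rho_n^2$ is negligible. Lemma 1 applies to (9) with $h_n=\langle y_n,f(x_n)\rangle/\rho_n^2$.

*Case $\kappa L<\mu$.* Put

$$\varphi_n(s)=\frac{\langle y_n,e(x_n,s)-e(x^*,s)\rangle}{\rho_n^2},\qquad c_n=\frac{L\|y_n\|^2}{\rho_n^2}.$$

By Theorem 1, $\varphi_n(\xi_n)-\kappa c_n$ is negligible. It remains to treat $\langle v_n,e(x^*,\xi_n)\rangle$, where $v_n=y_n/\rho_n^2$.

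Given $\epsilon>0$, we can write $e(x^*,\xi_n)=u_n-u_{n+1}+w_n$, where $u_n$ and $w_n$ are time shifts of functions of the data, $u_0$ is bounded, and $E\|w_0\|\le\epsilon$. To see this, approximate $e(x^*,\cdot)$ in $L^1(\pi;\mathbb H)$ by a bounded function with mean zero. Along the data, this function differs from its average over $m$ consecutive times by a bounded telescoping term. That average is small for large $m$ by the mean ergodic theorem.

Now

$$\langle v_n,e(x^*,\xi_n)\rangle\le\langle v_n,u_n\rangle-\langle v_{n+1},u_{n+1}\rangle+\|v_{n+1}-v_n\|\,\|u_{n+1}\|+\|w_n\|.$$

By (10), the left side is negligible. Lemma 1 applies to (9) with $h_n=(\mu-\kappa L)\|y_n\|^2/\rho_n^2$.

In both cases, the conclusions for $V_n$ give those for $\|y_n\|$. □

Averaging is needed for the almost sure statement in part 2.

**Example 4.** Let $C=[-1,1]$, $f(x)=x$, $e(x,s)=s$, and $a_n=n^{-\gamma}$ with $0<\gamma<1$. Let $\xi_n=\pm1$ be constant on the intervals of a stationary renewal process, with independent fair signs. Let the interval lengths have tail of order $t^{-\beta}$, where $1<\beta<1/\gamma$. Then $\kappa=0$, so $\bar x_n\to0$ almost surely.

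The $i$th interval begins at a time of order $i$. By the Borel–Cantelli lemma, its length exceeds $i^{1/\beta}$ infinitely often. The sums of the steps over these intervals tend to infinity, so $\limsup|x_n|=1$ almost surely.

Theorem 1 also applies when there is no distinguished solution.

**Corollary 1.** *Let $C=\mathbb H$ and $f=\nabla F$, where $F$ is bounded below and $\nabla F$ is bounded and Lipschitz. Let $e$ be measurable, have $\pi$-mean zero and norm at most $\sigma$, and be Lipschitz in $x$ uniformly in $s$. Then, almost surely,*

$$\limsup_{n\to\infty}\frac1{t_n}\sum_{k=1}^na_k\|\nabla F(x_k)\|^2\le\kappa^2\sigma^2.$$

*Proof.* Apply Theorem 1 with $\varphi_n(s)=\langle\nabla F(x_n),e(x_n,s)\rangle$ and $c_n=\sigma\|\nabla F(x_n)\|$. Since $2\kappa c_n\le\|\nabla F(x_n)\|^2+\kappa^2\sigma^2$,

$$F(x_{n+1})\le F(x_n)-\frac{a_n}2\big(\|\nabla F(x_n)\|^2-\kappa^2\sigma^2\big)+a_nr_n+O(a_n^2),$$

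with $\{r_n\}$ negligible. Sum, divide by $t_n$, and use (5). □

### 4.2. Failure Above the Threshold

**Theorem 3.** *Let $\mu,L>0$ satisfy $\kappa L>\mu$. In each of the following settings there is a problem satisfying (H1) and (H3) for which neither $x_n$ nor $\bar x_n$ converges to $x^*$ in probability:*

1. *the steps are prescribed, with $a_1(\mu+L)\le1/2$, and $x_1$ is a suitable $\mathcal F_0$-measurable point;*
2. *$x_1$ is deterministic and the steps are suitably chosen.*

*In both settings $\mathbb H$ is infinite-dimensional, $C$ is its unit ball, $x^*=0$, and $f$ is Lipschitz and strongly monotone.*

We need two lemmas. Call $D(s)$ *admissible* if it is a diagonal operator on $\ell^2$ whose entries are measurable functions of $s$ with values in $[-1,1]$ and $\pi$-mean zero. We will use the inequality

$$\log(1+t)\ge t-t^2\qquad(|t|\le1/2).\tag{11}$$

**Lemma 3.** *Let $\mu,L>0$ and $a_1(\mu+L)\le1/2$. There are an admissible $D$ and an $\mathcal F_0$-measurable vector $v\in\ell^2$, with nonnegative entries and $\|v\|\le1$, such that*

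$$\limsup_{n\to\infty}\frac1{t_n}E\log\Big\|\prod_{k=1}^n\big((1-a_k\mu)I+a_kLD(\xi_k)\big)v\Big\|\ge\kappa L-\mu.$$

*For a Markov chain, $v$ can be taken to be a function of $\xi_0$.*

*Proof.* Choose $n_j$ with $t_{n_j}\ge j^2$. Apply Lemma 2 with horizon $n_j$ and $\epsilon=1/j$. Give $D$ one coordinate for each of the resulting predictors, for every $j$.

For each $j$, let $v$ have the entry $2^{-j}$ at the predictor selected by the past, and let its other entries be zero. Considering only that coordinate and using (11), we see that the expectation at time $n_j$ is at least

$$-j\log2+t_{n_j}\big(L(\kappa-1/j)-\mu\big)-(\mu+L)^2\sum_{k\le n_j}a_k^2.$$

Divide by $t_{n_j}$ and let $j\to\infty$. □

Now fix $\mu,L$ with $\kappa L>\mu$, and put $K=\mu+L$. Choose $\eta\in(0,1)$ so small that

$$\mu'=\mu+\eta,\qquad L'=L-2\eta\qquad\text{satisfy}\qquad\Delta:=\kappa L'-\mu'>0.$$

Let $\mathbb H=\mathbb R\oplus\ell^2$, with elements $x=(x^0,y)$. We consider fields of the form

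$$G(x,s)=-\mu'x+\Big(\frac\eta2\|x\|,\ L'D(s)y+R(y,s)\Big).\tag{12}$$

Here $D$ is admissible, $R$ is measurable, and each $R(\cdot,s)\colon\ell^2\to\ell^2$ is positively homogeneous and $(\eta/2)$-Lipschitz.

Set $f(x)=-\int G(x,s)\,\pi(ds)$ and $e=G+f$. The two nonlinear terms in (12) are together $\eta$-Lipschitz. Hence $f$ is Lipschitz and $\mu$-strongly monotone, $e(\cdot,s)$ is $L$-Lipschitz, and both vanish at $0$. So (H1) and (H3) hold with $x^*=0$. Moreover, $\|G(x,s)\|\le K\|x\|$.

**Lemma 4.** *Let $G$ have the form (12), let $C$ be the unit ball, and suppose that $a_1K\le1/2$ and $x_1^0=0$. Define the unprojected iterates by $\tilde x_1=x_1$ and $\tilde x_{n+1}=\tilde x_n+a_nG(\tilde x_n,\xi_n)$. If*

$$\limsup_{n\to\infty}t_n^{-1}E\log\|\tilde x_{n+1}\|>0,\tag{13}$$

*then neither $x_n$ nor $\bar x_n$ converges to $0$ in probability.*

*Proof.* The projection at step $k$ divides by a number between $1$ and $1+a_kK\|x_k\|$. By homogeneity, $\tilde x_{n+1}$ is $x_{n+1}$ times the product of these numbers. Hence

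$$\log\|\tilde x_{n+1}\|\le K\sum_{k\le n}a_k\|x_k\|.$$

The coordinate $x_k^0$ is nonnegative, and

$$x_{k+1}^0\ge\frac{(1-a_k\mu')x_k^0+a_k\eta\|x_k\|/2}{1+a_kK}\ge(1-2Ka_k)x_k^0+\frac\eta3a_k\|x_k\|.$$

Summing gives

$$\frac\eta3\sum_{k\le n}a_k\|x_k\|\le1+2K\sum_{k\le n}a_kx_k^0.$$

Suppose that $x_n$ or $\bar x_n$ tends to $0$ in probability. Since $C$ is bounded, the arithmetic means of $Ex_k^0$ tend to zero. Summation by parts, as in (4), gives $\sum_{k\le n}a_kEx_k^0=o(t_n)$. Together with the displays above, this contradicts (13). □

*Proof of Theorem 3.* For part 1, apply Lemma 3 with $\mu'$ and $L'$. Take $R=0$ and $x_1=(0,v)$. Then (13) holds, and Lemma 4 applies.

For part 2, the algorithm must acquire its information about the past while it runs. We divide time into blocks. During a block, the state records the new observations while a predictor based on earlier observations amplifies the record. At the end of the block, the record is passed to a new subspace. Passing it costs a factor polynomial in the block length, whereas the amplification is exponential.

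*Step 1: The schedule.* Time is divided into stages $j=1,2,\dots$. Stage $j$ consists of finitely many blocks, each of length $n_j$, and its step size is a constant $\alpha_j$. Choose

$$\alpha_j\downarrow0,\qquad\alpha_j\le\min\Big\{1,\frac1{2K},\frac\Delta{8K^2}\Big\}.$$

Put $\theta_j=\eta\alpha_j/(100n_j)$ and $\gamma_j=\eta\alpha_j\theta_j/200$. Choose $n_j$ so large that

$$\alpha_jn_j\ge6/\eta,\qquad\log(1/\gamma_j)\le\alpha_jn_j\Delta/4.\tag{14}$$

Let $\mathcal P_j$, $m_j$, and the predictors of stage $j$ be given by Lemma 2, with horizon $n_j$ and $\epsilon=\Delta/(8L')$. The number of blocks in each stage is fixed in Step 4. By (14), $t_n\to\infty$ whatever these numbers are.

A *history* $w$ for a block is a list of cells, one for each earlier time, each taken from the partition of that time's stage. Each block has finitely many histories, and the first block has only the empty one. If the block lies in stage $j$ and at least $m_j$ times of that stage precede it, let $\psi_w$ be the predictor indexed by the last $m_j$ cells of $w$. Otherwise let $\psi_w=0$.

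*Step 2: The field.* Fix a history $w$, and omit the stage index of its block. Let $E_w$ be a Euclidean space with orthonormal basis

$$\mathbf u_w,\qquad\mathbf v_w,\qquad\mathbf z_{w,k,P}\quad(1\le k\le n-1,\ P\in\mathcal P).$$

We identify $\ell^2$ with the orthogonal sum of all the spaces $E_w$. Let $D(s)$ act on $E_w$ as multiplication by $\psi_w(s)$, and put

$$\lambda_w(s)=1+\alpha\big(L'\psi_w(s)-\mu'\big)\in[1/2,3/2].$$

For a list of cells $c=(c_1,\dots,c_k)$ with $0\le k\le n-1$, define

$$Y_w(c)=\mathbf u_w+\frac kn\mathbf v_w+\theta\sum_{i=1}^k\mathbf z_{w,i,c_i}.$$

This vector records the elapsed time and the cells observed. Its norm is at most $\sqrt3$.

For $y\in E_w$, let $u$ and $v$ be its coordinates along $\mathbf u_w$ and $\mathbf v_w$. Define

$$\beta_k(y)=\big(u-2|nv-ku|\big)_+\quad(0\le k\le n-2),$$

$$\tau_c(y)=\Big(\frac{\theta u}2-\|y-uY_w(c)\|\Big)_+\quad(c\in\mathcal P^{n-1}).$$

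These functions are positively homogeneous. Each $\beta_k$ is $4n$-Lipschitz, and each $\tau_c$ is $3$-Lipschitz. At any point, at most one $\beta_k$ is nonzero. Likewise at most one $\tau_c$ is nonzero, because distinct vectors $Y_w(c)$, $c\in\mathcal P^{n-1}$, are at least $\sqrt2\,\theta$ apart.

Set

$$R_w(y,s)=\lambda_w(s)\bigg[\frac u{\alpha n}\mathbf v_w+\frac\theta\alpha\sum_{k=0}^{n-2}\beta_k(y)\,\mathbf z_{w,k+1,[s]}+\frac\eta{100}\sum_{c\in\mathcal P^{n-1}}\tau_c(y)\,\mathbf u_{(w,c,[s])}\bigg],$$

where $(w,c,[s])$ is a history for the next block. Let $R$ be the sum of the maps $R_w$, each applied to the corresponding component.

When two points of $E_w$ are compared, at most two terms of each inner sum contribute. The three parts of $R_w$ therefore have Lipschitz constants at most

$$\frac3{2\alpha n}\le\frac\eta4,\qquad\frac32\cdot\frac\theta\alpha\cdot8n=\frac{12\eta}{100},\qquad\frac32\cdot\frac\eta{100}\cdot6=\frac{9\eta}{100}.$$

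For each of the three parts, different histories have orthogonal ranges. Hence $R(\cdot,s)$ is $(\eta/2)$-Lipschitz on $\ell^2$, and we have a field of the form (12).

*Step 3: The trajectory.* Start at $x_1=(0,\mathbf u_\varnothing)$. We claim that at the start of each block, with observed history $w$, the unprojected state has the following form:

- its component in $E_w$ is $r\mathbf u_w$ for some $r>0$, which we call the amplitude;
- its components at the earlier observed histories satisfy $v\ge u>0$;
- its other components in $\ell^2$ are zero.

The claim holds for the first block.

Consider a component at an earlier observed history. There all the functions $\tau_c$ vanish, because $v/u$ exceeds $(n-1)/n$ by at least $1/n>\theta/2$. So such components send nothing to other spaces. Each step multiplies their $u$ and $v$ by the same positive number and adds a positive amount to $v$. Thus $v\ge u>0$ persists.

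Suppose that, after $k\le n-2$ steps of the current block, the component in $E_w$ is $r'Y_w(c)$, where $c$ lists the $k$ observed cells. At this point $\beta_k=r'$, the other $\beta$'s vanish, and all the $\tau$'s vanish. If the next observation is $s$, the new component is

$$\lambda_w(s)\,r'\Big(Y_w(c)+\frac1n\mathbf v_w+\theta\,\mathbf z_{w,k+1,[s]}\Big)=\lambda_w(s)\,r'\,Y_w(c,[s]).$$

At the last step of the block, $c$ has length $n-1$, all the $\beta$'s vanish, and $\tau_c=\theta r'/2$. The space of the new history $(w,c,[s])$ receives the component $\gamma\lambda_w(s)r'\mathbf u_{(w,c,[s])}$. The ratio $v/u$ in $E_w$ becomes $1$.

This proves the claim by induction. It also shows that a block multiplies the amplitude by

$$\gamma\prod_{k\text{ in the block}}\lambda_w(\xi_k).\tag{15}$$

*Step 4: Growth.* Consider a block of stage $j$ preceded by at least $m_j$ times of that stage. By stationarity, Lemma 2, (11), and (14), the expected logarithm of (15) is at least

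$$\alpha_jn_j\Big(\Delta-\frac\Delta8-\alpha_jK^2\Big)-\frac{\alpha_jn_j\Delta}4\ge\frac{\alpha_jn_j\Delta}2.$$

Such a block increases $t_n$ by $\alpha_jn_j$. The earlier stages and the first $\lceil m_j/n_j\rceil$ blocks of stage $j$ make a finite contribution, which does not depend on the number of blocks that follow.

We can therefore choose the number of blocks, stage by stage, so that the expected logarithm of the amplitude is at least $\Delta t_n/4$ at the end of every stage. The norm of the state is at least the amplitude. Hence (13) holds, and Lemma 4 completes the proof. □

Theorems 2 and 3 give a necessary and sufficient condition on the data.

**Corollary 2.** *The following are equivalent:*

1. *$\kappa=0$.*
2. *For every problem satisfying (H1) and (H2) with bounded $C$, every step sequence as in Section 3, and every deterministic $x_1$, we have $x_n\to x^*$ in probability.*
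3. *Statement 2 holds with $\bar x_n$ in place of $x_n$.*

*Proof.* Theorem 2 gives $(1\Longrightarrow2)$, and boundedness of $C$ gives $(2\Longrightarrow3)$. If $\kappa>0$, part 2 of Theorem 3 with $L>\mu/\kappa$ contradicts statement 3. □

### 4.3. Linear Algorithms and Markov Data

We return to the unprojected linear algorithm studied in [WZ, WCK2],

$$x_{n+1}=x_n-a_nA(\xi_n)x_n+a_nb(\xi_n).\tag{16}$$

Here each $A(s)$ is a bounded linear operator, and $b(s)$ and $A(s)x$ are measurable in $s$. We call $(A,b)$ a *stable linear problem* if $\pi(\|A\|+\|b\|)<\infty$ and the spectrum of the operator $\bar Ax=\int A(s)x\,\pi(ds)$ lies in the open right half-plane. Its solution is $x^*=\bar A^{-1}\pi(b)$.

We do not assume that the averages of $A(\xi_n)$ converge in operator norm. For example, let the $\xi_n$ be independent and uniform on $\{-1,1\}^{\mathbb N}$, and let $A(s)=I+2\operatorname{diag}(s)$. Almost surely, every weighted average of $A(\xi_1),\dots,A(\xi_n)$ is at distance $2$ from $\bar A=I$. The next theorem still applies.

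**Theorem 4.** *Let $\mathbb H$ be infinite-dimensional, and fix steps with $\sup_nna_n<\infty$. The following are equivalent:*

1. *$\kappa=0$.*
2. *For every stable linear problem and every $\mathcal F_0$-measurable $x_1$, the iterates (16) converge to $x^*$ almost surely.*

*If the data form a Markov chain, these statements are also equivalent to each of the following:*

3. *The chain is Harris.*
4. *For every stable linear problem, the iterates (16) with $x_1=0$ converge to $x^*$ almost surely.*

*Proof.* $(1\Longrightarrow2)$ The formula

$$\langle x,y\rangle_*=\int_0^\infty\langle e^{-t\bar A}x,e^{-t\bar A}y\rangle\,dt$$

defines an equivalent inner product with $\langle\bar Ax,x\rangle_*=\|x\|^2/2$. In this inner product, $f(x)=\bar A(x-x^*)$ and $e(x,s)=f(x)-A(s)x+b(s)$ satisfy (H1) and (H2) on $C=\mathbb H$. Apply part 1 of Theorem 2.

$(2\Longrightarrow1)$ Suppose that $\kappa>0$. Put $L=2\mu/\kappa$, with $\mu>0$ so small that $a_1(\mu+L)\le1/2$. Take $D$ and $v$ from Lemma 3, and set $A(s)=\mu I-LD(s)$, $b=0$, and $x_1=v$. Then $\bar A=\mu I$ and

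$$\limsup_{n\to\infty}t_n^{-1}E\log\|x_{n+1}\|\ge\mu.\tag{17}$$

On the other hand, $\log\|x_{n+1}\|$ has a deterministic upper bound of order $t_n$. If $x_n$ converged in probability, the left side of (17) would be at most zero.

For Markov data, $(1\Longleftrightarrow3)$ is Proposition 1, and $(2\Longrightarrow4)$ is immediate.

$(4\Longrightarrow1)$ Suppose that $\kappa>0$, and choose $\mu$ and $L$ as above. Apply Lemma 3 to the shifted sequences $\{\xi_{n+1}\}$ and $\{a_{n+1}\}$. This gives $D$ and a vector of the form $v(\xi_1)$. Set $A(s)=\mu I-LD(s)$ and $b(s)=v(s)$.

Starting from $x_1=0$, we have $x_2=a_1v(\xi_1)$. All the diagonal multipliers are positive, and all the entries of $b$ are nonnegative. Hence, entry by entry,

$$x_{n+1}\ge a_1\prod_{k=2}^n\big((1-a_k\mu)I+a_kLD(\xi_k)\big)v(\xi_1)\ge0.$$

So (17) holds, and the same upper bound rules out convergence. □

The operators in these counterexamples are bounded and self-adjoint. Thus (16) is stochastic gradient descent on quadratic losses whose mean is strongly convex. By Example 2, it can fail from $x_1=0$ on a Markov chain with spectral gap $1/2$.

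## 5. Conclusion

For stationary ergodic data and Lipschitz state-dependent noise on a Hilbert space, the boundary between convergence and failure is $\kappa L=\mu$, in the settings of Theorems 2 and 3. All Lipschitz constants are tolerated exactly when the singular part of the law of an observation, given the remote past, vanishes in the limit. Below the threshold, averaging restores almost sure convergence for slowly decreasing steps on a bounded set. It does not move the threshold.

The results also say which guarantees in finite dimensions can be independent of the dimension. When $\kappa=0$ and $C$ is bounded, the bounds on expectations in the proof of Theorem 2 involve only the law of the data, the steps, $\Lambda$, the diameter of $C$, and the infima in (H2). Convergence in mean is then uniform in the dimension. When $\kappa L>\mu$, the first $n$ iterates in part 2 of Theorem 3 lie in a fixed finite-dimensional subspace. Restricting and projecting the field to that subspace preserves these iterates and the constants $\mu$ and $L$. For those steps, no error bound tending to zero can hold in all finite dimensions.

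Two questions remain open. One is the boundary case $\kappa L=\mu$. The other is the exact condition for non-Markov data when both a deterministic initial point and a particular step sequence are prescribed. In that setting we have proved only sufficiency.
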